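# Mixture Testing with Unknown Components

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data does it take to tell whether a distribution is a mixture of $k$ others, when all of them can only be sampled? The answer was known for one and for two components. We determine it for every $k$. On a domain of size $n$ and at total variation distance $\varepsilon$, the optimal total number of samples is

$$
\Theta\!\left(\frac{n^{2/3}k^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{nk}}{\varepsilon^{2}}+\frac{k}{\varepsilon^{2}}\right).
$$

The constants are absolute, and nothing is assumed about the components. For $k\ge2$, the same rate is optimal for finding weights whose mixture is $\varepsilon$-close to the target. Our test measures the Gram form of the unknown distributions through collisions, while a bandit algorithm chooses which component to sample. Adaptivity is necessary: for $k\le n$, fixing the sample sizes in advance costs an extra factor $\Omega(k^{1/3})$.

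## 1 Introduction

Many learning methods assume that one population is a reweighting of others. Label-shift correction treats the test inputs as a mixture of the class-conditional training distributions [Lipton et al., 2018]. Multi-source adaptation treats the target as a mixture of the sources [Mansour et al., 2008]. Under class-conditional label noise, each noisy class is a mixture of the clean ones. In each case the components are unknown, and learning them on a large domain is expensive. Can the assumption be checked without learning them?

Aliakbarpour, Kumar and Rubinfeld [2019] showed that it can for two components, at the cost of an ordinary two-sample test. To our knowledge, the dependence on the number of components has remained open. The difficulty is that the weights may be spread over all components or concentrated on a few, so the tester does not know where its samples are needed.

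Our Gram-matrix view of the problem parallels an idea of Chen, Feng, Kattuman and Yu [2026]. To score a dataset against an unknown experiment, they view observation distributions as vectors and detect mixing through the volume these vectors span. The volume depends only on a Gram matrix, whose entries are collision probabilities and on which mixing acts bilinearly. The experiment itself is never estimated. We describe mixture testing in similar terms in Section 2.2. Our results are as follows.

- We prove the lower bound in the abstract for all adaptive algorithms, and a polynomially larger one for non-adaptive testers. (Section 3)
- We give the *steered Gram test*, which matches the adaptive lower bound up to an absolute constant in all three parameters. It also returns mixture weights. (Section 4)
- We obtain a test of the label-shift assumption from passively collected data when the class weights are bounded. (Section 4.2)

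For constant $\varepsilon$ and $n^{1/4}\ll k\le n$, the test averages $o(\sqrt n)$ samples per component. That is too few to check whether a single component is uniform.

### 1.1 Related Work

For $k=1$ the problem is closeness testing. Batu et al. [2013] approached it through collisions, and Chan et al. [2014] found the rate $n^{2/3}/\varepsilon^{4/3}+\sqrt n/\varepsilon^2$. The closest work to ours is Aliakbarpour et al. [2019], which obtains that rate for $k=2$. Our sample-based weighting of the domain follows the flattening method of Diakonikolas and Kane [2016]. The first two terms of our rate also occur in testing whether $k$ distributions are all equal [Levi et al., 2013; Diakonikolas and Kane, 2016]. That problem has no unknown weights.

In likelihood-free hypothesis testing, one decides which of two sampled distributions produced a third sample. Gerber and Polyanskiy [2024] established its sample-size trade-off, and Kumar et al. [2026] study an asymmetric version. Our lower bounds are reductions from this problem and from closeness testing with unequal sample sizes [Paninski, 2008; Bhattacharya and Valiant, 2015]. The bounds for those two problems are not ours. We include proofs of the versions we need.

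Convex-hull membership has been studied as a bandit problem, with guarantees that are asymptotic in the confidence level [Kaufmann et al., 2018; Qiao and Tewari, 2023]. Steering an average toward a target is Blackwell's [1956] approachability. Haghtalab et al. [2022] use a bandit to choose data sources for a learner. Learning a discriminator on our domain, however, costs order $n/\varepsilon^2$ samples. Our bandit uses the square-root regularizer [Audibert and Bubeck, 2009; Zimmert and Seldin, 2021], and our sequential statistic resembles testing by betting [Shekhar and Ramdas, 2024]. The Gram determinant score of Chen et al. builds on Kong [2024].

## 2 Model

This section defines the two tasks and expresses them through a Gram matrix.

### 2.1 Basic Setup

There is an unknown *target* $p$ and there are unknown *components* $q_1,\dots,q_k$, all distributions on $[n]$. For $\alpha$ in the probability simplex $\Delta_k$, write $q_\alpha=\sum_j\alpha_jq_j$. Let $\bar q=\frac1k\sum_jq_j$.

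An algorithm repeatedly names one of the $k+1$ distributions and receives an independent sample from it. Its cost is the worst-case total number of samples. It is *non-adaptive* if it chooses all sample sizes before seeing any data.

**Definition 2.1.** Each of the following tasks must be solved with probability at least $2/3$.

1. *Mixture testing.* Accept if $p=q_\alpha$ for some $\alpha\in\Delta_k$. Reject if $\mathrm{TV}(p,q_\alpha)\ge\varepsilon$ for all $\alpha\in\Delta_k$.
2. *Mixture fitting.* Given that $p$ is a mixture of the components, return $\alpha\in\Delta_k$ with $\mathrm{TV}(p,q_\alpha)<\varepsilon$.

Throughout, $C$ denotes an absolute constant that may change between lines, and

$$
S^*=S^*(n,k,\varepsilon)=\frac{n^{2/3}k^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{nk}}{\varepsilon^2}+\frac{k}{\varepsilon^2}.
$$

### 2.2 Representation by a Gram Matrix

Given positive weights $b_i$, let $\langle u,v\rangle_b=\sum_iu_iv_i/b_i$. For distributions $u,v$ and independent $y\sim u$, $y'\sim v$, this equals $\mathbb E\big[\mathbf 1[y=y']/b_y\big]$. Define $G(j,l)=\langle q_j-p,q_l-p\rangle_b$. Then

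$$
\|q_\alpha-p\|_b^2=\alpha^\top G\alpha. \tag{1}
$$

This is the mixing identity $\hat G=Q^\top GQ$ of Chen et al., with the mixture weights in place of their misreport matrix.

The minimum of (1) over $\Delta_k$ is a ratio of squared volumes. Write the nearest mixture as a positive combination of affinely independent components, say $q_1,\dots,q_r$. Then

$$
\min_{\alpha\in\Delta_k}\alpha^\top G\alpha=\frac{\Gamma(q_1-p,\dots,q_r-p)}{\Gamma(q_2-q_1,\dots,q_r-q_1)}, \tag{2}
$$

where $\Gamma$ is the Gram determinant. The target is a mixture exactly when this ratio vanishes.

## 3 Impossibility Results for Mixture Testing

We first establish the limits that any method faces.

**Proposition 3.1.** Let $n\ge2$, $k\ge1$ and $0<\varepsilon\le1/12$.

1. **Testing.** Mixture testing requires $\Omega(S^*)$ samples.
2. **Fitting.** For $k\ge2$, mixture fitting requires $\Omega(S^*)$ samples.
3. **Non-adaptive testing.** For $n\ge3$, a non-adaptive tester requires
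$$
\Omega\!\left(\frac{(nk)^{2/3}}{\varepsilon^{4/3}}+\frac{k\sqrt n}{\varepsilon^2}\right)\text{ samples.}
$$

The first two parts hide one copy of the target among copies of a single other distribution. The third part shows that estimating $G$ from a fixed sample and evaluating (2) cannot be optimal as $k$ grows. The proof is in Appendix B.

## 4 Steered Gram Test

Our idea is to let the tester choose the mixing weights in (1) while it samples. A single collision count then measures the Gram form at the mixture sampled so far, and a bandit algorithm tries to keep that count small. In this way the test decides whether (2) vanishes without estimating individual entries of $G$ or evaluating a determinant.

Assume $n\ge k$. Otherwise add unused domain elements, which changes $S^*$ by at most a factor of three. Let $K$ be a sufficiently large absolute constant, and set

$$
T=K^6S^*,\quad \nu=\min(n,T),\quad B=\sqrt{k\nu},\quad A=K(\nu/k)^{1/4},\quad \eta=\frac1{K^3\sqrt\nu}.
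$$

Note that $\nu\ge k$. Fix a closed convex set $\mathcal A\subseteq\Delta_k$ containing the uniform vector. The main case is $\mathcal A=\Delta_k$.

**Definition 4.1 (steered Gram test).**

1. Draw $\mathrm{Poi}(T)$ samples from $p$ and $\mathrm{Poi}(T/k)$ from each $q_j$. Let $c_i$ be the total count of element $i$. Set $b_i=T/\nu+c_i$, and let $g_i(z)$ be $z/b_i$ clipped to $[-A,A]$.
2. Initialize $Z=0\in\mathbb Z^n$, $Y=0\in\mathbb R^k$ and $L=0$. At all times let
$$
\alpha=\arg\min_{\beta\in\mathcal A}\Big\{\beta\cdot Y-\frac2\eta\sum_j\sqrt{\beta_j}\Big\},\qquad w_j=\alpha_j+\frac1k.
$$
3. Run three independent rate-one Poisson clocks during $[0,T]$. At each ring, perform the corresponding step, using the values from just before the ring.
   - *Target.* Draw $y\sim p$. Subtract $g_y(Z_y)$ from $L$ and subtract $1$ from $Z_y$.
   - *Play.* Draw $j\sim\alpha$ and $y\sim q_j$. Add $g_y(Z_y)$ to $L$, add $g_y(Z_y)/w_j$ to $Y_j$, and add $1$ to $Z_y$.
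   - *Probe.* Draw $j$ uniformly and $y\sim q_j$. Add $g_y(Z_y)/w_j$ to $Y_j$.
4. Reject as soon as $L\ge K^4B$ or more than $500T$ samples are requested. Otherwise accept at time $T$ and return $\bar\alpha=\frac1T\int_0^T\alpha_t\,dt$.

Without clipping, $L$ is a weighted collision count over the target and play samples. Two samples at $i$ contribute $1/b_i$ if they have the same type and $-1/b_i$ otherwise. Its signal is $\frac12T^2\,\bar\alpha^\top G\bar\alpha$.

### 4.1 Optimality

**Theorem 4.2.** For all $n,k\ge1$ and $0<\varepsilon\le1$, the steered Gram test uses $O(S^*)$ samples and satisfies the following.

1. If $p=q_{\alpha^*}$ for some $\alpha^*\in\mathcal A$, it accepts with probability at least $9/10$.
2. For every input, the probability that it accepts and $\mathrm{TV}(p,q_{\bar\alpha})\ge\varepsilon$ is at most $1/10$.

Hence, in the ranges of Proposition 3.1, mixture testing and mixture fitting both have sample complexity $\Theta(S^*)$.

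The proof has two parts. If $p=q_{\alpha^*}$, playing $\alpha^*$ gives $L$ zero drift whatever the history. So $L$ is essentially the regret of a $k$-armed bandit whose squared losses sum to about $\nu$. That regret is about $\sqrt{k\nu}=B$.

For the converse, a far mixture has signal of order $T\varepsilon^2\nu/n$, and equating this with $B$ gives the rate. The danger is that the bandit might cancel the signal by choosing components that correlate with past noise. We show that it cannot, because the signal is confined to the span of the $k$ vectors $q_j-p$. A volume bound in that span limits the effect of adaptivity to order $B$, however badly $G$ is conditioned. Appendix C contains the full proof.

### 4.2 Label Shift with Passive Data

Let $q_j$ be the input distribution of class $j$ and let $p$ be the unlabeled test distribution. Label shift implies that $p$ is a mixture of the $q_j$. If no class gains too much weight, the samples can be collected in advance.

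**Corollary 4.3.** Let $\rho\ge1$. Suppose we are given $O(S^*)$ samples from $p$ and $O(\rho S^*/k+\log 2k)$ from each class. With probability at least $2/3$, we can decide whether $p$ is a mixture with all weights at most $\rho/k$, or is $\varepsilon$-far from every such mixture.

*Proof.* Take $\mathcal A=\{\alpha\in\Delta_k:\max_j\alpha_j\le\rho/k\}$. The number of requests to class $j$ is stochastically dominated by $\mathrm{Poi}((\rho+2)T/k)$. By the Poisson tail bound and a union bound, no class runs out of samples with probability at least $0.99$. Since $\bar\alpha\in\mathcal A$, Theorem 4.2 applies. ∎

## 5 Discussion

**Dependent components.** The guarantees of Chen et al. require linearly independent columns. Ours do not, because we ask for an accurate mixture. When components are nearly dependent, very different weights give nearly the same mixture, and $\bar\alpha$ need not be close to $\alpha^*$.

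**Computation.** Each update of $\alpha$ is a $k$-dimensional convex program. For $\mathcal A=\Delta_k$ it reduces to one monotone scalar equation. We have not optimized the constants or evaluated the test empirically.

**Non-adaptive sampling.** Proposition 3.1 separates the two sampling models. We do not claim that its non-adaptive bound is tight.

## 6 Conclusion

We determined the sample complexity of testing and fitting a mixture of $k$ unknown discrete distributions. Up to a constant factor, searching the whole convex hull costs no more than detecting one copy of the target among otherwise identical components. Natural next questions are the exact non-adaptive rate and an extension to kernels on continuous domains.

# Appendix

## A Preliminary: Huber Functions, Martingales and Regret

Let $h_i(v)=\int_0^vg_i$. It equals $v^2/(2b_i)$ for $|v|\le Ab_i$ and $A|v|-A^2b_i/2$ otherwise. For a vector $v$, put $H(v)=\sum_ih_i(v_i)$ and $g(v)=(g_i(v_i))_i$. Dropping the index, we have

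$$
b\,g(v)^2\le v\,g(v)\le2h(v),\qquad h(v\pm1)\le h(v)\pm g(v)+\tfrac1{2b}, \tag{3}
$$

$$
b\,(g(v)-g(v'))^2\le8h(v-v'),\qquad h(v)\ge u|v|-\tfrac12bu^2\quad(0\le u\le A). \tag{4}
$$

The first part of (4) follows from (3) and $|g(v)-g(v')|\le2|g(v-v')|$. The other inequalities follow directly from the formula for $h$.

**Lemma A.1.** Suppose $Z$ starts at $0$ and jumps by $\pm e_i$ at bounded predictable rates $\lambda_i^\pm$. Put

$$
V_i=\int(\lambda_i^+-\lambda_i^-)\,dt,\qquad \Lambda_i=\int(\lambda_i^++\lambda_i^-)\,dt,\qquad N=Z-V.
$$

At any bounded stopping time:

1. $\mathbb EN_i^2=\mathbb E\Lambda_i$, which is also the expected number of jumps of $Z_i$.
2. $\mathbb EN_i^4+\mathbb E\int N_i^2\,d\Lambda_i\le C\,\mathbb E(\Lambda_i^2+\Lambda_i)$.
3. $\mathbb E\exp(a\cdot N-\sum_ia_i^2\Lambda_i)\le1$ for every fixed $a\in[-1,1]^n$.

*Proof.* Part 1 is the isometry for compensated counting processes. Part 3 follows from their exponential martingale and $e^u-1-u\le u^2$ for $|u|\le1$.

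For part 2, note that $(x\pm1)^4-x^4\mp4x^3\le8x^2+3$. Dynkin's formula gives $\mathbb EN_i^4\le8I+3\mathbb E\Lambda_i$, where $I=\mathbb E\int N_i^2\,d\Lambda_i$. Cauchy–Schwarz and Doob's inequality give $I\le2(\mathbb EN_i^4\,\mathbb E\Lambda_i^2)^{1/2}$. All moments are finite, so solving these two inequalities proves the claim. ∎

**Lemma A.2.** Write $f=g_y(Z_y)$ for the value observed at a ring. For every $\alpha^*\in\mathcal A$, summing over the play and probe rings up to any time,

$$
\sum(\alpha_j-\alpha_j^*)\frac f{w_j}\le\frac{2\sqrt k}\eta+\eta\sqrt k\sum f^2.
$$

*Proof.* Let $\Psi(Y)$ be the minimum value in step 2 of the test. The minimizer $\alpha$ has full support, because $\mathcal A$ contains the uniform vector and the square root has infinite slope at zero. By first-order optimality, the objective at any $\beta\in\mathcal A$ is at least

$$
\Psi(Y)+\sum_l\frac{(\sqrt{\beta_l}-\sqrt{\alpha_l})^2}{\eta\sqrt{\alpha_l}}.
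$$

Let $u=f/w_j$. Since $w_j\ge2\sqrt{\alpha_j/k}$, we have $\eta\sqrt{\alpha_j}\,|u|\le\eta A\sqrt k/2\le1/2$. Keep only the term $l=j$ and minimize over $\beta_j\ge0$. This gives

$$
\Psi(Y+ue_j)-\Psi(Y)\ge\frac{\alpha_ju}{1+\eta\sqrt{\alpha_j}\,u}\ge\alpha_ju-2\eta\alpha_j^{3/2}u^2\ge\alpha_ju-\eta\sqrt k\,f^2.
$$

Sum over the rings, and use $\Psi(Y)\le\alpha^*\cdot Y$ and $\Psi(0)\ge-2\sqrt k/\eta$. ∎

## B Proofs and Details in Section 3

Fix $M\ge m>0$, an integer $d\ge1$, and $\gamma=6\varepsilon\le1/2$. Let $\theta=M/(200d)$ if $M\le d$, and $\theta=0$ otherwise. We construct random measures $P,Q$ on $d$ pairs of elements, independently across pairs.

- With probability $\theta$ a pair is *heavy*, and $P=Q=(1/M,1/M)$ on it.
- Otherwise it is *light*. Draw a uniform sign $s$ and set $Q=(1-\gamma s,1+\gamma s)/d$. In construction I, set $P=(1+\gamma s,1-\gamma s)/d$. In construction II, set $P=(1,1)/d$.

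The two measures have the same total mass, which is at least $2$. Let $\bar P,\bar Q$ be their normalizations. By Markov's inequality, with probability at least $0.99$ there are at most $\min(M,d)/2$ heavy pairs. On this event the mass is at most $3$. Thus $\mathrm{TV}(\bar P,\bar Q)\ge2\varepsilon$ in construction I, and $\mathrm{TV}(\bar P,\bar Q)\ge\varepsilon$ in construction II.

An observer receives independent Poisson samples of intensities $MP$ and $mX$, where $X$ is either $P$ or $Q$. In construction I the observer also receives one of intensity $MQ$. Let $\mathcal H^2$ be the squared Hellinger distance between the laws of the data under $X=P$ and $X=Q$, normalized so that $\mathrm{TV}\le\mathcal H\le\sqrt2$.

**Lemma B.1.** In constructions I and II respectively,

$$
\mathcal H^2\le C\min\Big\{m\gamma^2,\ \frac{Mm\gamma^4}d,\ \frac{M^2m\gamma^4}{d^2}\Big\},\qquad
\mathcal H^2\le C\min\Big\{\frac{m^2\gamma^4}d,\ \frac{Mm^2\gamma^4}{d^2}\Big\}.
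$$

*Proof of Proposition 3.1.* Consider an algorithm with budget $S\ge1$. Set $M=1000S$ and $m=M/k$.

**Testing.** Use construction I with $d=\lfloor n/2\rfloor$. The observer picks $J\in[k]$ uniformly and simulates the tester on

$$
p=\bar P,\qquad q_J=\bar X,\qquad q_j=\bar Q\quad(j\ne J),
$$

serving each Poisson sample in random order. The observer declares $X=P$ if the tester accepts, requests more than $20S/k$ samples from $q_J$, or exhausts one of the three samples.

If $X=P$, the target is a mixture, so this declaration has probability at least $2/3$.

If $X=Q$, all components coincide, so the tester's unrestricted run is independent of $J$. It exceeds the limit on $q_J$ with probability at most $0.05$. Within the limits, each Poisson sample is too short with probability at most $0.01$. For the third sample this is trivial when $20S/k<1$, and follows from the Poisson tail bound otherwise. The declaration therefore has probability at most $1/3+0.01+0.08$.

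Hence $\mathcal H=\Omega(1)$. Lemma B.1 gives $S=\Omega(k/\varepsilon^2)$, $S^2=\Omega(kn/\varepsilon^4)$ and $S^3=\Omega(kn^2/\varepsilon^4)$.

**Fitting.** Use the same simulation, replacing acceptance by the event $\alpha_J>1/2$. If $X=P$, then $\mathrm{TV}(p,q_\alpha)=(1-\alpha_J)\mathrm{TV}(\bar P,\bar Q)$. So the declaration has probability at least $2/3-0.01$. If $X=Q$, its probability is at most $1/k+0.08\le0.58$. Again $\mathcal H=\Omega(1)$.

**Non-adaptive testing.** Use construction II with $d=\lfloor(n-1)/2\rfloor$. Fix an index $J$ whose expected allocation is at most $S/k$. Set $p=\bar P$ and $q_J=\bar X$. Let every other component be the point mass at an element outside the pairs.

If $X=Q$, the set $\{\bar P>\bar Q\}$ shows that every mixture is at distance at least $\mathrm{TV}(\bar P,\bar Q)$ from $p$. The testing argument gives $\mathcal H=\Omega(1)$. Thus $S^2=\Omega(k^2n/\varepsilon^4)$ and $S^3=\Omega(k^2n^2/\varepsilon^4)$. ∎

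*Proof of Lemma B.1.* Squared Hellinger distance is subadditive over the independent pairs. For one pair it is at most $D=\int(\phi_0-\phi_1)^2/(\phi_0+\phi_1)$, where $\phi_0,\phi_1$ are the two densities. We take densities and expectations with respect to a light pair with $\gamma=0$.

*Construction I.* Under this reference law, the two large samples together have $a\sim\mathrm{Poi}(\lambda)$ points in the pair, with $\lambda=4M/d$. The small sample has $a'\sim\mathrm{Poi}(\lambda')$ points, with $\lambda'=2m/d$. Give each point a sign $\xi$ according to its position in the pair, reversed for the $Q$-sample. These signs are independent and uniform.

Let $U_\pm=\prod(1\pm\gamma\xi)$ over the $a$ points, and put $U_e=(U_++U_-)/2$ and $U_o=(U_+-U_-)/2$. Define $U'_e,U'_o$ in the same way from the $a'$ points. The two light densities are $U_eU_e'\pm U_oU_o'$. Therefore

$$
D\le2\,\mathbb E[U_o^2/U_e]\;\mathbb E[U_o'^2/U_e'].
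$$

Since $|U_o|\le U_e$, we have $\mathbb E[U_o^2/U_e]\le1$. Also,

$$
\mathbb E[U_o^2/U_e]\le\mathbb E\big(\sqrt{U_+}-\sqrt{U_-}\big)^2=2-2e^{-\lambda(1-\sqrt{1-\gamma^2})}\le2\lambda\gamma^2.
$$

The same holds with primes. Multiplying by $d$ proves the first two bounds. When $M>d$, the second bound implies the third.

Suppose $z=M/d\le1$. The heavy density is at least $e^{-6}z^{-(a+a')}$, so

$$
D\le\frac{2e^6}\theta\,\mathbb E[U_o^2z^a]\;\mathbb E[U_o'^2z^{a'}].
$$

The Poisson generating function gives $\mathbb E[U_o^2z^a]=e^{-\lambda(1-z)}\sinh(\lambda z\gamma^2)\le2\lambda z\gamma^2$, and likewise with primes. Thus $dD\le Cz^2m\gamma^4$, which is the third bound.

*Construction II.* The light densities are $1$ and $U_e'$. We may assume $\lambda'\gamma^2\le1$, since otherwise $M>d$ and both bounds are trivial. Then

$$
D\le\mathbb E(U_e'-1)^2=\cosh(\lambda'\gamma^2)-1\le(\lambda'\gamma^2)^2.
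$$

This proves the first bound, and also the second when $M>d$. If $z\le1$, the heavy density is at least $e^{-6}z^{-a'}$, so

$$
D\le\frac{e^6}{2\theta}\,\mathbb E[(U_e'-1)^2z^{a'}]\le\frac{e^6}{2\theta}\big(\cosh(\lambda'z\gamma^2)-1\big)\le Cz(\lambda'\gamma^2)^2.
$$

Multiplying by $d$ finishes the proof. ∎

## C Proofs and Details in Section 4

In this appendix $K\ge32$, and the constants $C$ do not depend on $K$. The number of requested samples is dominated by $\mathrm{Poi}(5T)$, so the sample cap is exceeded with probability at most $0.01$. We analyze the test without the cap and add this to the error.

### C.1 Proof of Theorem 4.2

Let $\mu_i=T(p_i+\bar q_i)$ and $W_i=\mu_i/b_i$. Call $i$ *bad* if $W_i>A/8$, and *good* otherwise. Note that $b_i\ge T/\nu\ge1$.

**Lemma C.1.** With probability at least $0.99$ over step 1,

$$
\sum_ib_i\le\frac{CnT}\nu,\qquad\sum_iW_i^2\le C\nu,\qquad\sum_{i\text{ bad}}\mu_i\le\frac{C\nu}{A^4}. \tag{5}
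$$

From now on, condition on weights satisfying (5). In the notation of Lemma A.1,

$$
V(t)=\int_0^t(q_{\alpha_s}-p)\,ds,\qquad\Lambda(t)=V(t)+2tp,\qquad N=Z-V.
$$

Put $H_0=K^5B$. Let $\tau$ be the earliest of $T$, the rejection time, and the first time that $H(V(t))=H_0$. Since $V$ is continuous, $H(V(t))\le H_0$ on $[0,\tau]$. We will use

$$
\nu/A^2\le B,\qquad A\le KB,\qquad AH_0\le K^6\nu. \tag{6}
$$

The next two lemmas hold for every input. The first says that the signal cannot grow without triggering rejection. The second bounds the squared losses $f_i(t)^2$, where $f_i(t)=g_i(Z_i(t-))$.

**Lemma C.2.** $\Pr[H(V(\tau))=H_0]\le C/K$.

**Lemma C.3.** $\displaystyle\mathcal V:=\mathbb E\int_0^\tau\sum_if_i^2\,(p+\bar q+q_\alpha)_i\,dt\le CK^6\nu$.

*Proof of Theorem 4.2.* We begin with part 2. Suppose the test accepts and $\mathrm{TV}(p,q_{\bar\alpha})\ge\varepsilon$. Then $\|V(T)\|_1\ge2T\varepsilon$. Apply (4) with $u=\|V(T)\|_1/\sum_ib_i$, which is at most $2$ because $\sum_ib_i\ge T$. With (5), this gives

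$$
H(V(T))\ge\frac{\|V(T)\|_1^2}{2\sum_ib_i}\ge\frac{T\varepsilon^2\nu}{Cn}.
$$

Whether $\nu=n$ or $\nu=T$, the choice of $T$ ensures $T\varepsilon^2\sqrt\nu\ge K^6n\sqrt k$. Hence $H(V(T))\ge K^6B/C\ge H_0$ for large $K$. The test did not reject, so $H(V(\tau))=H_0$. By Lemma C.2 this has probability at most $C/K$.

For part 1, let $R_t$ be the left side of Lemma A.2. Play and probe rings involving component $j$ occur at total rate $w_j$. The compensator of $R$ is therefore

$$
\int\sum_j(\alpha_j-\alpha^*_j)\,f\cdot q_j\,dt=\int f\cdot(q_\alpha-p)\,dt.
$$

This is also the compensator of $L$. Thus $L-R$ is a signed sum of three martingales, namely the compensated versions of $L$, of $\sum\alpha_jf/w_j$, and of $\sum\alpha_j^*f/w_j$.

Their second moments at $\tau$ are at most $\mathcal V$, $\mathcal V$ and $k\mathcal V$. For the last two we use the coordinatewise bounds

$$
\sum_j\frac{\alpha_j^2}{w_j}q_j\le q_\alpha,\qquad\sum_j\frac{(\alpha_j^*)^2}{w_j}q_j\le kp.
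$$

Lemmas A.2 and C.3 now give

$$
\mathbb E(L_\tau)_+\le3\sqrt{k\mathcal V}+\frac{2\sqrt k}\eta+\eta\sqrt k\,\mathcal V\le CK^3B.
$$

Rejection implies $L_\tau\ge K^4B$ or $H(V(\tau))=H_0$. Each event has probability at most $C/K$.

In both parts the total error is at most $0.02+C/K$, which is below $1/10$ for large $K$. ∎

### C.2 Proofs of the Lemmas

*Proof of Lemma C.1.* We have $c_i\sim\mathrm{Poi}(\mu_i)$, $\sum_i\mu_i=2T$ and $b_i\ge1+c_i$. First, $\mathbb E\sum_ib_i=nT/\nu+2T\le3nT/\nu$.

Second, $(1+c)^{-2}\le2/((c+1)(c+2))$ gives $\mathbb EW_i^2\le\min(\mu_i^2,2)\le2\min(\mu_i,1)$. These terms sum to at most $4\nu$.

Third, a bad element has $\mu_i>A/8$ and $c_i<\mu_i/2$. The latter event has probability at most $e^{-\mu_i/8}$. At most $2\nu$ elements have $\mu_i>A/8$, and each of them satisfies $\mu_ie^{-\mu_i/8}\le C/A^4$.

Markov's inequality applied to the three sums proves (5). ∎

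The other two proofs separate out the elements that are sampled much more often than their weights anticipate. Unless a time is shown or an integral is being taken, processes are evaluated at $\tau$.

Call $i$ *saturated* if $\Lambda_i>Ab_i/2$, and let $F=\sum_{i\text{ saturated}}\Lambda_i$. Let $\tilde N_i$ and $\tilde\Lambda_i$ be the processes stopped at the earlier of $\tau$ and $\inf\{t:\Lambda_i(t)>Ab_i/2\}$. For unsaturated $i$ they agree with $N_i$ and $\Lambda_i$.

**Lemma C.4.** We have

$$
F\le\frac{16H(V)}A+\frac{C\nu}{A^4},\qquad\sum_i\frac{\tilde\Lambda_i^2+\tilde\Lambda_i}{b_i^2}\le C(\nu+H_0). \tag{7}
$$

In particular $A^2F\le CAH_0$, and

$$
\sum_i\frac1{b_i^2}\Big(\mathbb E\tilde N_i^4+\mathbb E\int\tilde N_i^2\,d\tilde\Lambda_i\Big)\le C(\nu+H_0). \tag{8}
$$

*Proof.* Let $i$ be saturated. If $V_i\ge\Lambda_i/2$, then $g_i(V_i)\ge A/4$, and (3) gives $\Lambda_i\le16h_i(V_i)/A$. Otherwise $2\mu_i\ge\Lambda_i-V_i>\Lambda_i/2>Ab_i/4$, so $i$ is bad and $\Lambda_i<4\mu_i$. Together with (5), this bounds $F$.

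Next, $\tilde\Lambda_i\le2\mu_i+\min(|V_i|,Ab_i)$. By (3) and $b_i\ge1$, it follows that $\tilde\Lambda_i^2/b_i^2\le8W_i^2+4h_i(V_i)$. Moreover,

$$
\sum_i\Lambda_i/b_i\le2T\cdot\nu/T=2\nu. \tag{9}
$$

This proves (7). Lemma A.1(2) then gives (8). ∎

*Proof of Lemma C.2.* Sum the second inequality of (3) over all jumps and use Lemma A.1(1). This yields

$$
\mathbb EL_\tau\ge\mathbb EH(Z)-\sum_i\frac{\mathbb E\Lambda_i}{2b_i}. \tag{10}
$$

**Separating signal from noise.** We claim that for every $i$,

$$
h_i(Z_i)\ge h_i(V_i)+g_i(V_i)N_i+\frac{\tilde N_i^2}{2b_i}-\frac{8\tilde N_i^4}{A^2b_i^3}-\frac{A\Lambda_i}{64}\mathbf 1[i\text{ saturated}]. \tag{11}
$$

There are three cases.

- If $i$ is unsaturated and $|N_i|\le Ab_i/2$, then $|V_i|\le\Lambda_i\le Ab_i/2$. Both $V_i$ and $Z_i$ lie in the quadratic range of $h_i$, so the first three terms sum to exactly $h_i(Z_i)$.
- If $i$ is unsaturated and $|N_i|>Ab_i/2$, the quartic term outweighs the quadratic term. Then (11) follows from convexity.
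- If $i$ is saturated, the quadratic and quartic terms together are at most $A^2b_i/128\le A\Lambda_i/64$, whatever the value of $\tilde N_i$. Convexity again suffices.

We have $\mathbb E\tilde N_i^2=\mathbb E\tilde\Lambda_i$ and $\sum_i(\Lambda_i-\tilde\Lambda_i)/(2b_i)\le F/2\le AF/64$. Substitute (11) into (10). The terms involving $F$ total at most $AF/32\le H(V)/2+C\nu/A^3$. With (8), we obtain

$$
\mathbb EL_\tau\ge\tfrac12\mathbb EH(V)+\mathbb E[g(V)\cdot N]-\frac{C(\nu+H_0)}{A^2}. \tag{12}
$$

By (6), the subtracted term is at most $CK^3B$.

**Bounding the effect of adaptivity.** The vector $V$ lies in the fixed set

$$
\mathcal K=\{v\in\operatorname{span}(q_1-p,\dots,q_k-p):H(v)\le H_0\}.
$$

This is a symmetric convex body of dimension at most $k$. Let $\delta=k/H_0\le1$. Comparing volumes gives a set $\mathcal N\subseteq\mathcal K$ with $|\mathcal N|\le(3/\delta)^k$ and $\mathcal K\subseteq\mathcal N+\delta\mathcal K$.

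Choose $V'\in\mathcal N$ with $V-V'\in\delta\mathcal K$. Convexity gives $H(V-V')\le\delta H_0=k$. By Cauchy–Schwarz, (4) and (9),

$$
\mathbb E\big|(g(V)-g(V'))\cdot N\big|\le\sqrt{8k}\,\Big(\sum_i\mathbb EN_i^2/b_i\Big)^{1/2}\le4B. \tag{13}
$$

For every $v\in\mathcal N$, treating saturated and unsaturated elements separately gives

$$
\sum_ig_i(v_i)^2\Lambda_i\le\frac A2\sum_ib_ig_i(v_i)^2+A^2F\le CAH_0.
$$

Apply Lemma A.1(3) with $a=-g(v)/(KA)$, sum over $v\in\mathcal N$, and use Jensen's inequality. We get

$$
\mathbb E\max_{v\in\mathcal N}\big(-g(v)\cdot N\big)\le KAk\log\frac{3H_0}k+\frac{CH_0}K. \tag{14}
$$

With $x=\nu/k\ge1$, the first term on the right is

$$
K^2k\,x^{1/4}\log(3K^5\sqrt x)\le CK^3k\sqrt x=CK^3B.
$$

Hence (13) and (14) give $\mathbb E[g(V)\cdot N]\ge-CK^4B$.

Finally, $L_\tau\le K^4B+A$. So (12) yields $\mathbb EH(V)\le CK^4B=CH_0/K$, and Markov's inequality completes the proof. ∎

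*Proof of Lemma C.3.* For almost every $t$,

$$
f_i^2\le\min\big\{A^2,\ 2g_i(V_i)^2+2N_i^2/b_i^2\big\}.
$$

For every $t\le\tau$, separating good and bad elements gives

$$
\sum_i\mu_i\,g_i(V_i(t))^2\le\frac{AH_0}4+\frac{C\nu}{A^2}\le CAH_0. \tag{15}
$$

Write $\mathcal V=\mathbb E\sum_i\int f_i^2\,d\Lambda_i+\mathbb E\int\sum_i\bar q_if_i^2\,dt$, with all integrals over $[0,\tau]$.

Consider the first term. Times after saturation contribute at most $A^2F\le CAH_0$. Before saturation, the terms in $N_i^2$ contribute at most $C(\nu+H_0)$ by (8). For the terms in $g_i(V_i)^2$, use $d\Lambda_i=dV_i+2p_i\,dt$. The $dt$ part is at most $CAH_0$, by (15) and $p_i\le\mu_i/T$. The $dV_i$ part satisfies

$$
\int_0^\tau g_i(V_i)^2\,dV_i=\int_0^{V_i(\tau)}g_i(v)^2\,dv\le2A\,h_i(V_i(\tau)),
$$

and these bounds sum to at most $2AH_0$.

In the second term, use $\bar q_i\le\mu_i/T$. Bad elements contribute at most $C\nu/A^2$. For good elements, the terms in $g_i(V_i)^2$ are covered by (15). Since $\mathbb EN_i(t\wedge\tau)^2\le\mathbb E\Lambda_i$, the terms in $N_i^2$ contribute at most

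$$
2\,\mathbb E\sum_{i\text{ good}}\frac{W_i\Lambda_i}{b_i}\le\sum_iW_i^2+\mathbb E\sum_i\frac{\tilde\Lambda_i^2}{b_i^2}+\frac A4\,\mathbb EF\le C(\nu+H_0).
$$

Altogether $\mathcal V\le C(\nu+AH_0)$, which is at most $CK^6\nu$ by (6). ∎
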